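# A Short Proof of the Approximation Bound for Set-Dependent Aggregation, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenfeld, Oshiba and Singer (2020) state that an aggregator of $5k+1$ item-wise score functions can predict choices as well as $k+1$ score functions, each fitted to its own region of choice sets. We show that this statement is false as printed, even for mechanisms that have the triple basis on which its proof rests. We then give a short, self-contained proof of the same inequality, with the same dimension and base class, under two added conditions on the mechanism: piecewise differentiability and a generic rank condition. The proof takes one derivative, which reduces arbitrary choice sets to sets of three items.

## 1. Introduction

What a person chooses often depends on what else is on offer. A score assigned to each item separately cannot express this, and set-dependent aggregation responds by combining several such scores in a way that depends on the choice set. The main theorem of Rosenfeld et al. (2020, Theorem 1, as stated in their Appendix B.3) quantifies the gain. It asserts that, for every scale-invariant mechanism satisfying five standard axioms, the class $\mathcal G$ of aggregators of dimension $5k+1$ satisfies

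$$
\inf_{g\in\mathcal G}\varepsilon(g)\;\le\;\inf_{f'_1,\dots,f'_k\in\mathcal F}\ \sum_{i=0}^k p_i\inf_{f_i\in\mathcal F}\varepsilon(f_i\mid C_i). \tag{1}
$$

The notation is defined in Sec. 2. We write infima where the original has minima, which is the same inequality whenever the minima exist.

**No proof of Eq. (1) in this generality is possible.** Plain summation satisfies all the hypotheses, yet it ignores the choice set. Our theorem therefore has more hypotheses than the printed one. We establish the following.

- **A short proof.** Eq. (1) holds for every regular, nondegenerate mechanism, for all $\mathcal F$, all $k$, and all distributions (Theorem 1).
- **A counterexample.** Eq. (1) can fail for a regular mechanism that has a triple basis, however large the dimension and however rich the base class (Claim 1).
- **Genericity.** Every regular mechanism becomes nondegenerate after an arbitrarily small perturbation (Claim 2).

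Sec. 2 presents the model, Sec. 3 contains the entire proof, and Sec. 4 examines the added conditions.

### 1.1. Related work

The only earlier argument for Eq. (1) that we know of is that of Rosenfeld et al. (2020). We keep their base class and their plan of using one module per region, with geometrically growing weights. Their argument imports the existence of triple bases from Ambrus & Rozen (2015) and carries explicit margins and approximation errors through every stage. Ours uses no result from either paper and needs no error estimates.

Three ideas come from Ambrus & Rozen (2015), who study finite sets of unfeaturized items: testing a mechanism on three items, using scale invariance to realize arbitrary linear combinations, and assuming a generic rank condition. We apply these ideas to the derivative of the mechanism. We then pass from two-valued to real-valued scores by decomposing into nested indicators, as in the Lovász extension (Lovász, 1983).

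## 2. Model

### 2.1. Aggregators and partitions

Choice sets $s$ are finite nonempty subsets of an item space $\mathcal X$. Examples $(s,y)$ with $y\in s$ are drawn from a distribution $D$, and all functions are assumed measurable. The error $\varepsilon(g)$ of a score $g(x|s)$ is the probability that $y$ is not its unique maximizer on $s$.

Ties thus count as errors. If the $f_i$ have unique maximizers, as the original argument implicitly assumes, our bound holds under any tie-breaking rule, since breaking ties can only lower its left side.

Let $\mathcal F$ be a class of functions $\mathcal X\to\mathbb R$. For $f'\in\mathcal F$, call $x$ *accepted* if $f'(x)>0$ and *rejected* otherwise. Let $\Omega_{f'}$ consist of the sets all of whose items are accepted. Given $f'_1,\dots,f'_k$, place $s$ in $C_i$ for the largest $i$ with $s\in\Omega_{f'_i}$, and in $C_0$ if there is no such $i$. Write $p_i=\mathbb P_D[s\in C_i]$, and let $\varepsilon(\cdot\mid C_i)$ be the conditional error. Terms with $p_i=0$ are omitted.

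**Definition 1 (Mechanism).** *A mechanism is a real function $\psi(t,S)$, defined for finite $S\subset\mathbb R$ and $t\in S$, that is strictly increasing in $t$ and scale invariant. The latter means that for some odd bijection $\xi$ of $\mathbb R$,*
$$\psi(\alpha t,\alpha S)=\xi(\alpha)\,\psi(t,S)\qquad\text{for all }\alpha\in\mathbb R.$$

For $u:\mathcal X\to\mathbb R$, write
$$[u](x|s)=\psi\big(u(x),\{u(x'):x'\in s\}\big).$$
An *aggregator of dimension $\ell$* is a sum $[u_1]+\dots+[u_\ell]$. Scale invariance lets us absorb any real coefficient:
$$\lambda[u]=[\xi^{-1}(\lambda)\,u]. \tag{2}$$

This form incorporates the five axioms of Ambrus & Rozen (2015). Item labels and duplicated values play no role, which gives neutrality and profile equivalence. Monotonicity in $t$ is consistency. Additivity gives reinforcement, and also ensures that strict preferences survive the addition of nearly indifferent terms.

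### 2.2. Conditions on the mechanism

**Definition 2 (Regularity).** *A mechanism is **regular** if, for all $j\le m$, the function*
$$(t_1,\dots,t_m)\mapsto\psi(t_j,\{t_1,\dots,t_m\})$$
*is continuous on the cone $t_1\le\dots\le t_m$, and is differentiable relative to this cone at every point with no zero coordinate.*

Only sorted tuples are involved, so any mechanism that is a smooth function of $t$, $\min S$ and $\max S$ is regular. For regular $\psi$, pointwise convergence $u_n\to u$ implies $[u_n]\to[u]$, because the finitely many orderings of $s$ cover $\mathbb R^s$ by closed cones.

The second condition concerns three items with values $a+\eta$, $a$ and $b$, where $a\ne b$ are nonzero. Put $\Delta(t,t'|S)=\psi(t,S)-\psi(t',S)$ and define

$$
v(a,b)=\frac{d}{d\eta}\bigg|_{\eta=0^+}
\begin{pmatrix}
\Delta(a+\eta,\,a\mid\{a+\eta,a\})\\
\Delta(a+\eta,\,b\mid\{a+\eta,b\})\\
\Delta(a+\eta,\,a\mid\{a+\eta,a,b\})\\
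\Delta(a,\,b\mid\{a+\eta,a,b\})
\end{pmatrix}. \tag{3}
$$

**Definition 3 (Nondegeneracy).** *A regular mechanism is **nondegenerate** if $(1,0,0,0)$ lies in the span of the vectors $v(a,b)$.*

In particular, it suffices that some four of these vectors have nonzero determinant.

### 2.3. Illustrative example

Consider the set-dependent weighting $\psi(t,S)=t\,\big((\min S)^2+(\max S)^2\big)$. It is regular, with $\xi(\alpha)=\alpha^3$. For $b<0$,
$$v(1,b)=(2,\ 3-2b+b^2,\ 1+b^2,\ 2-2b).$$
Hence $\tfrac52v(1,-1)-3v(1,-2)+v(1,-3)=(1,0,0,0)$, and $\psi$ is nondegenerate.

## 3. Approximation Error

We first recall the base class, and then state and prove the bound.

### 3.1. Base class

As in Rosenfeld et al. (2020), a member of $\bar{\mathcal F}$ feeds two functions $f,f'\in\mathcal F$ into a small network. The network has two hidden layers of two sigmoidal units each, followed by an affine output. The activation $\sigma:\mathbb R\to[0,1]$ is continuous, tends to $0$ at $-\infty$ and to $1$ at $+\infty$, and has $\sigma'(0)\neq0$. In particular, $\sigma(0)>0$.

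### 3.2. Proof of Theorem 1

**Theorem 1 (Approximation error).** *Let $\psi$ be a regular, nondegenerate mechanism and let $k\ge0$. Let $\mathcal G$ be the class of aggregators of dimension $\ell=5k+1$ over $\bar{\mathcal F}$. Then Eq. (1) holds for every $\mathcal F$ and every $D$.*

The idea is to obtain the gated score $f(x)\,\mathbf 1[s\in\Omega_{f'}]$ as the derivative of an aggregator of dimension five. A weighted sum of gated scores then follows $f_i$ on each $C_i$. Fatou's lemma takes care of all approximations.

*Proof.* Write $\varepsilon^*=\inf_{g\in\mathcal G}\varepsilon(g)$. For arbitrary scores, write $g_n\rightsquigarrow g$ if each strict inequality $g(x|s)>g(x'|s)$ also holds for $g_n$ once $n$ is large enough, depending on $x,x',s$. Pointwise convergence of score differences implies this.

**Lemma 1.** *If $g_n\rightsquigarrow g$ and $\varepsilon^*\le\varepsilon(g_n)$ for all $n$, then $\varepsilon^*\le\varepsilon(g)$.*

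*Proof.* Choice sets are finite, so an example predicted correctly by $g$ is predicted correctly by $g_n$ for all large $n$. Fatou's lemma gives $1-\varepsilon(g)\le\liminf_n(1-\varepsilon(g_n))\le1-\varepsilon^*$. ∎

Call $u$ a *switch* if it equals $a+cf$ where $f'>0$ and equals $b$ elsewhere. Here $a,b,c\in\mathbb R$, $f\in\mathcal F$, and $f'$ is either in $\mathcal F$ or the constant $1$.

**Lemma 2.** *If $u_1,\dots,u_\ell$ are switches and $g=\sum_j\lambda_j[u_j]$, then $\varepsilon^*\le\varepsilon(g)$.*

*Proof.* Multiples of switches are switches, so by Eq. (2) we may take every $\lambda_j=1$. For a given switch, use the hidden units
$$
\begin{aligned}
h_1&=\sigma(n^2f'-n), & r_1&=\sigma\big(K(h_1-1)\big),\\
h_2&=\sigma(\delta f), & r_2&=\sigma\big(K(h_1-1)+h_2-\sigma(0)\big),
\end{aligned}
$$
and the output
$$b+(a-b)\frac{r_1}{\sigma(0)}+c\,\frac{r_2-r_1}{\delta\,\sigma'(0)^2}.$$
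This is a member of $\bar{\mathcal F}$. When $f'\equiv1$, the unit $h_1$ uses only its bias.

As $n\to\infty$, $h_1$ tends to $\mathbf 1[f'>0]$. Letting $K\to\infty$ next makes the output $b$ on rejected items. Finally, letting $\delta\to0$ makes it $a+cf$ on accepted items, by the chain rule. Take these limits in all $\ell$ coordinates together. The aggregators converge pointwise at each stage, so three applications of Lemma 1 give the result. ∎

**Lemma 3.** *For $f,f'\in\mathcal F$ there are scores $B_\eta$, each a linear combination of five terms $[u]$ with $u$ a switch, such that for all $s$ and all $x,x'\in s$,*
$$\lim_{\eta\downarrow0}\big(B_\eta(x|s)-B_\eta(x'|s)\big)=\big(f(x)-f(x')\big)\,\mathbf 1[s\in\Omega_{f'}].$$

*Proof.* The vectors $v(a,b)$ lie in $\mathbb R^4$, so nondegeneracy gives a representation with four terms:
$$\sum_{j=1}^4\lambda_j\,v(a_j,b_j)=(1,0,0,0). \tag{4}$$
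For $\varphi:\mathcal X\to\mathbb R$, let $u_j^\varphi$ equal $a_j+\varphi$ on accepted items and $b_j$ on rejected items. Let $\chi=\mathbf 1[f'>0]$, and set
$$
A_\varphi=\sum_{j=1}^4\lambda_j[u_j^\varphi]+\lambda_5[\chi],
\qquad
\lambda_5=-\frac{\sum_{j=1}^4\lambda_j\,\Delta(a_j,b_j\mid\{a_j,b_j\})}{\Delta(1,0\mid\{1,0\})}.
$$
The denominator is positive by monotonicity. This choice of $\lambda_5$ makes $A_0(\cdot|s)$ constant on every $s$.

Take $B_\eta=A_{\eta f}/\eta$. Fix $x,x'\in s$, and let $L(\varphi)$ be the right derivative at $\eta=0$ of $A_{\eta\varphi}(x|s)-A_{\eta\varphi}(x'|s)$. This difference vanishes at $\eta=0$, so it remains to prove, for $\varphi=f$, that
$$L(\varphi)=\big(\varphi(x)-\varphi(x')\big)\,\mathbf 1[s\in\Omega_{f'}]. \tag{5}$$

*Step 1: $\varphi$ takes values in $\{0,1\}$.* Then $u_j^{\eta\varphi}$ takes values only in $\{a_j+\eta,a_j,b_j\}$, and items with equal values have equal scores. If $s\in\Omega_{f'}$, the only nontrivial comparison is the first row of Eq. (3), up to sign. If $s$ contains a rejected item, every nontrivial comparison is, up to sign, one of the other three rows or the sum of the last two. In both cases Eq. (4) gives Eq. (5).

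*Step 2: $\varphi=f$.* List the accepted items of $s$ as $x_1,\dots,x_m$, in nondecreasing order of $f$. Both sides of Eq. (5) depend only on the values of $\varphi$ at these items, and both vanish if $m=0$. Let $P\subset\mathbb R^m$ be the cone $\varphi(x_1)\le\dots\le\varphi(x_m)$.

For $\varphi\in P$ and small $\eta\geq0$, this list also sorts $u_j^{\eta\varphi}$ on $s$, once the rejected items are placed first (if $b_j<a_j$) or last (if $b_j>a_j$). By regularity, $L$ therefore agrees on $P$ with a linear functional. The right side of Eq. (5) is linear too. By Step 1, the two agree on the vectors $(0,\dots,0,1,\dots,1)\in P$, which span $\mathbb R^m$. Hence they agree at $f\in P$. ∎

To finish, fix $f_0,\dots,f_k$ and $f'_1,\dots,f'_k$ in $\mathcal F$. Let $B^{(i)}_\eta$ be given by Lemma 3 for the pair $f_i,f'_i$, and define
$$
g_{M,\eta}=[f_0]+\sum_{i=1}^kM^iB^{(i)}_\eta,
\qquad
g_M(x|s)=[f_0](x|s)+\sum_{i=1}^kM^if_i(x)\,\mathbf 1[s\in\Omega_{f'_i}].
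$$
Also let $g(x|s)=f_i(x)$ for $s\in C_i$.

Lemma 2 gives $\varepsilon^*\le\varepsilon(g_{M,\eta})$, and Lemma 3 gives $g_{M,\eta}\rightsquigarrow g_M$ as $\eta\downarrow0$. On $C_0$, the score $g_M=[f_0]$ ranks items as $f_0$ does. On $C_i$ with $i\ge1$, all terms beyond the $i$-th vanish, so $M^{-i}g_M\to f_i$ as $M\to\infty$. Thus $g_M\rightsquigarrow g$, and two applications of Lemma 1 yield
$$\varepsilon^*\le\varepsilon(g)=\sum_{i=0}^kp_i\,\varepsilon(f_i\mid C_i).$$
Taking infima over the $f_i$ and $f'_i$ proves the theorem. ∎

## 4. Role of the Conditions

Nothing in this section is used in the proof above. We show that the printed statement needs correcting, that our rank condition is generic, and that the method also reaches some degenerate mechanisms.

### 4.1. Failure of the printed statement

A *triple basis* (Ambrus & Rozen, 2015) is a collection of utilities on three items $x_1,x_2,x_3$ whose aggregator strictly prefers $x_1$ in $\{x_1,x_2\}$ and is indifferent on every other subset.

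**Claim 1.** *There is a regular mechanism with a triple basis that has the following property. For every $\ell$ there is a finitely supported $D$ such that:*

1. *the right side of Eq. (1) is zero for $k=1$ and linear $\mathcal F$;*
2. *all aggregators of dimension $\ell$, over any base class, have error bounded away from zero.*

*Proof.* If $S$ has sorted elements $t_1\le\dots\le t_m$, let
$$q(S)=\sum_{i<m}\sqrt{\max(-t_it_{i+1},0)},\qquad \psi(t,S)=t+\operatorname{sgn}(t)\,q(S).$$
Repeating an element does not change $q$. The function $\psi$ is strictly increasing in $t$ and scale invariant with $\xi(\alpha)=\alpha$. It is regular because $q$ is continuous, vanishes when $0\in S$, and is smooth on sorted tuples with no zero entry.

Moreover, $\psi(\cdot,S)$ varies by at most $2(\max S-\min S)$. So the axiom on nearly indifferent terms holds whether indifference is measured before or after applying $\psi$.

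The utilities $(4,-1,1)$, $(-1,1,-1)$ and $(1,4,4)$ give the scores $5$ and $3$ on $\{x_1,x_2\}$, and the score $4$ to every item of every other subset. They form a triple basis, which two zero vectors pad to size five.

Now let $N=3^\ell+1$, and take items $z_i=(i,1)$ for $1\le i\le N$ and $z_0=(0,-1)$. Draw $1\le i<j\le N$ uniformly. Then present one of the two examples
$$\big(\{z_i,z_j\},\,z_i\big),\qquad\big(\{z_0,z_i,z_j\},\,z_j\big)$$
with equal probability. Take $f'_1$ to be the second coordinate, $f_0$ the first coordinate, and $f_1=-f_0$. This makes the right side of Eq. (1) zero.

Consider any $g=\sum_{r=1}^\ell[u_r]$. There are only $3^\ell$ sign patterns, so some $1\le i<j\le N$ have $\operatorname{sgn}u_r(z_i)=\operatorname{sgn}u_r(z_j)$ for all $r$. For this pair,
$$g(z_i|s)-g(z_j|s)=\sum_r\big(u_r(z_i)-u_r(z_j)\big)$$
does not depend on $s$. Hence $g$ errs on one of the pair's two examples, and $\varepsilon(g)\ge1/(N(N-1))$. ∎

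Taking $\ell=6$ contradicts the printed theorem. The same distribution also defeats plain summation, $\psi(t,S)=t$.

These two examples locate two separate errors in the argument of Rosenfeld et al. (2020). Their Lemma 1 attributes a triple basis to every scale-invariant mechanism, whereas the result of Ambrus & Rozen is generic and plain summation has none. Their Lemma 3 gives the best item of $s$ the utilities of $x_1$, and its competitors those of $x_2$. Fixed item-wise functions cannot do this when an item is best in one set and not in another. Claim 1 shows that repairing the first error alone does not save the theorem.

### 4.2. Genericity

A nonzero determinant persists under small changes to the derivatives in Eq. (3). The next claim shows that a small perturbation always produces one.

**Claim 2.** *For every regular mechanism $\psi$ there is a regular mechanism $\psi^\circ$ with the same $\xi$ such that $\psi+\tau\psi^\circ$ is nondegenerate for all but at most four values of $\tau\ge0$.*

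*Proof.* Choose $(t,S)$ with $\psi(t,S)\ne0$. Then $\xi(\alpha)=\psi(\alpha t,\alpha S)/\psi(t,S)$ is a continuous, multiplicative, odd bijection. It thus equals $\operatorname{sgn}(\alpha)|\alpha|^\gamma$ for some $\gamma>0$. Set
$$\psi^\circ(t,S)=t\,w(\min S,\max S),\qquad w(a,b)=\frac{(a^2+b^2)^{\gamma/2}}{(a^4+b^4)^{1/4}},$$
with $\psi^\circ(0,\{0\})=0$. This is a regular mechanism with the same $\xi$, and so is $\psi+\tau\psi^\circ$.

Let $W(b)=w(1,b)$ and $E(b)=\partial_aw(1,b)$. Both are even and real analytic. Also, $W$ is not constant and $E$ is not identically zero, since
$$W(b)=1+\tfrac\gamma2b^2+O(b^4),\qquad \frac{E(b)}{W(b)}=\frac{\gamma}{1+b^2}-\frac1{1+b^4}.$$
For $\psi^\circ$, Eq. (3) gives
$$v(1,b)=\Big(W(1),\ \ W(b)+(1-b)E(b),\ \ W(b),\ \ (1-b)E(b)\,\mathbf 1[b<1]\Big).$$

Suppose $c\in\mathbb R^4$ is orthogonal to all these vectors. For $0<|b|<1$,
$$c_1W(1)+(c_2+c_3)W(b)+(c_2+c_4)(1-b)E(b)=0.$$
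Taking the odd part in $b$ gives $c_2+c_4=0$. Since $W$ is positive and not constant, $c_1=c_2+c_3=0$. The vectors with $b>1$ then give $c_2=0$, and so $c=0$.

Some four of these vectors are therefore independent. The corresponding determinant for $\psi+\tau\psi^\circ$ is a polynomial of degree exactly four in $\tau$. ∎

### 4.3. A known choice model

Differentiability and nondegeneracy enter the proof only through Lemma 3. The contrast-weighted mechanism derived from Tversky (1969) is degenerate, since the first row of Eq. (3) vanishes. For the following exponents, a direct computation replaces the lemma.

**Claim 3.** *Eq. (1) holds for $\psi(t,S)=(\max S-\min S)^\rho\,t$ whenever $0<\rho<3$ and $\rho\notin\{1,2\}$.*

*Proof.* For $j=1,\dots,5$, let $u_j$ equal $j+\eta f$ on accepted items and $0$ on rejected items. Choose $\lambda_j$ such that
$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_j\,j^{1+\rho-r}=0\quad(r=0,1,2,3).$$
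This generalized Vandermonde system is nonsingular because its five exponents are distinct. Put $B_\eta=\eta^{-1-\rho}\sum_j\lambda_j[u_j]$.

Suppose $s$ contains a rejected item. Rejected items score $0$. If $x\in s$ is accepted and $f^*$ is the largest value of $f$ on the accepted items of $s$, then for small $\eta$,
$$[u_j](x|s)=j^{1+\rho}\,(1+\eta f^*/j)^\rho\,(1+\eta f(x)/j).$$
In the sum over $j$, the Taylor terms of orders $0$ through $3$ cancel. Hence $B_\eta(x|s)=O(\eta^{3-\rho})\to0$.

If $s\in\Omega_{f'}$, then
$$B_\eta(x|s)-B_\eta(x'|s)=\Big(\max_sf-\min_sf\Big)^\rho\big(f(x)-f(x')\big).$$
This is Lemma 3 up to a factor that is positive whenever $f$ makes a strict comparison on $s$. Including that factor in $g_M$ leaves the rest of the proof unchanged. ∎

## 5. Conclusions

The approximation bound of Rosenfeld et al. (2020) fails under its printed hypotheses, but holds with the original dimension $5k+1$ for generic regular mechanisms. Four functions per region fix a derivative on three items, a fifth cancels the constant term, and linearity extends the result to all choice sets.

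Claim 1 shows that nondegeneracy can be neither dropped nor replaced by the existence of a triple basis. Claim 3 shows that our conditions are not necessary. We have not characterized all mechanisms satisfying Eq. (1), and we leave open the contrast-weighted mechanism with $\rho\in\{1,2\}$ or $\rho\ge3$.
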